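# What to Transmit in Over-the-Air Federated Learning: Minimax Round Complexity and an SNR Cap on Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, a device may upload its gradient, its model difference, or its local model. We determine, up to logarithmic factors, the minimax number of rounds that each signal needs to reach an $\epsilon$-stationary point of a smooth non-convex objective, for small $\epsilon$. The devices run up to $E$ gradient steps per round, and the server is arbitrary. Our main result is that model differences require
$$\tilde\Theta\left(\frac{L\Delta}{\epsilon^2}\left(\frac1E+\frac{1+\zeta^2/\epsilon^2}{N^2\,{\sf SNR}}\right)\right)$$
rounds, where $L$ is the smoothness constant, $\Delta$ the initial gap, $N$ the number of devices, and $\zeta$ the data heterogeneity. The channel term does not depend on $E$. Even with identical data, the speedup is therefore $\min\{E,N^2{\sf SNR}\}$. We also show that transmitting local models converges at every SNR once the server averages repeated uploads, and we find its optimal rate. Finally, for identical data, a fourth uncoded signal removes the cap.

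## I. Introduction

Over-the-air computation (AirComp) lets many devices upload at once, at the price of receiver noise. Federated averaging (FedAvg) [2] saves communication in a second way, by performing $E$ local updates between uploads. A designer who uses both must decide what the devices transmit and how large $E$ should be.

Sery et al. [3] showed that scaling model differences to the power budget preserves the $O(1/T)$ rate for strongly convex objectives. Wei and Shen [4] proved that a constant signal-to-noise ratio (SNR) suffices for differences, and that a quadratically growing SNR suffices for models. Zhu et al. [1] compared the transmission of differences (AirFedAvg-M), gradients (AirFedAvg-S) and models (AirFedModel). They singled out the coupling between $E$ and the transmitted signal as a central difficulty, and they left the convergence of AirFedModel at low SNR open. Recent non-convex analyses [5], [6] use learning rates of order $1/(LE)$, so that a whole round moves about as far as one gradient step.

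These results are upper bounds for particular server rules. They do not say whether a better server could exchange local computation for SNR. We answer this question with lower bounds against all servers, and with algorithms that match them.

### A. Main Contributions

- **An SNR cap on local updates.** Up to logarithms, no number of local updates reduces the channel term of AirFedAvg-M (Theorems 1 and 2).
- **Optimal rates for AirFedModel.** Model transmission can converge at every noise level. With identical data, its main noise term decreases as $1/E^2$ (Theorem 3).
- **A signal without the cap.** With identical data, transmitting the local model minus the server's current estimate of it gives a speedup linear in $E$, up to a logarithm, at every SNR (Theorem 4).
- **Heterogeneous data.** Once $\zeta$ exceeds a constant multiple of $\epsilon$, one local update is optimal for every signal, up to logarithms (Theorem 5).

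**Table I.** Minimax rounds up to a factor $O(\log^4K)$, for $E\le K$. Here $K=L\Delta/\epsilon^2$, $\gamma=N^2{\sf SNR}$, and $V$ is the normalized noise power in (3). The starred entry assumes $K\ge\min\{E,\gamma\}^2$.

| Signal | Identical data, $\zeta=0$ | Heterogeneous data, $\zeta\ge C_1\epsilon$ |
|---|---|---|
| Gradient | $K+K/\gamma$ | $K+K\zeta^2/(\gamma\epsilon^2)$ |
| Model difference | $K/E+K/\gamma$ (*) | $K+K\zeta^2/(\gamma\epsilon^2)$ |
| Local model | $K/E+V+KV/E^2$ | $K+KV$ |
| Residual | $K/E+K/(E\gamma)$ | $K+K\zeta^2/(\gamma\epsilon^2)$ |

### B. Organization and Notation

Section II reviews known bounds, and Section III fixes the model. Section IV treats AirFedAvg-M, and Section V treats the other signals. Sections VI and VII discuss scope and conclude. The proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde\Theta$ hides a factor $O(\log^4K)$.

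## II. Preliminaries

### A. Learning and Optimization Theory

With exact gradients, $\Theta(L\Delta/\epsilon^2)$ queries are necessary and sufficient to find an $\epsilon$-stationary point [8]. With noisy gradients the order becomes $\epsilon^{-4}$ [7], [9]. The lower bounds hide a chain of random directions that must be discovered one at a time, and we borrow this principle. Related hard instances for exact gradients in fixed dimension appear in [10].

These arguments do not cover our setting. The noise in [9] is designed to conceal the next direction, whereas receiver noise is white and Gaussian. Moreover, a device with large $E$ can traverse the whole chain in one round.

### B. Federated Learning

Lower bounds for noiseless federated optimization give alternate links of the chain to different devices [11], [12]. We use this idea only in Theorem 5, since it says nothing about identical data. The over-the-air lower bounds of [13], [14] concern convex objectives and one gradient query per transmission.

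Our construction adapts two further ideas. One is the pebbling of a binary tree, related to the use of pebbling for continuous local search in [15]. The other is a ratchet driven by a moving periodic potential [16]. Our residual signal uses the feedback refinement of Schalkwijk and Kailath [17].

## III. System Model

### A. FL over Wireless Networks

There are $N\ge2$ devices with losses $F_n:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_nF_n$.

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla F_n$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Heterogeneity).** $\|\nabla F_n(\theta)-\nabla F(\theta)\|\le\zeta$ for all $n$ and $\theta$.

In round $t$, the server broadcasts a starting point $\theta^t$ and learning rates $\eta^{(t,0)},\dots,\eta^{(t,E-1)}\in[0,1/L]$. Device $n$ computes
$$\theta_n^{(t,0)}=\theta^t,\qquad \theta_n^{(t,i+1)}=\theta_n^{(t,i)}-\eta^{(t,i)}\nabla F_n(\theta_n^{(t,i)}),\tag{1}$$
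and its local model is $\theta_n^t=\theta_n^{(t,E)}$. Zero learning rates allow fewer than $E$ updates. Gradients are exact, so our lower bounds also hold for the larger class of stochastic gradients with bounded variance.

### B. AirComp-based FedAvg

Each device transmits $\theta_n^t-r^t$ for a common reference vector $r^t$. We take unit channel gains and the norm-based power control of [1], [3], under which the largest signal uses the full power. After adding back $r^t$, the server holds
$$\hat\theta^t=\bar\theta^t+\sigma_t\xi^t,\qquad \bar\theta^t=\frac1N\sum_n\theta_n^t,\qquad \sigma_t^2=\frac{\max_n\|\theta_n^t-r^t\|^2}{\gamma}.\tag{2}$$
Here $\gamma=N^2{\sf SNR}$, and the $\xi^t\sim\mathcal N(0,I_d/d)$ are independent. The server also learns $\sigma_t$. We study four signals.

- **AirFedAvg-M** sends the model difference, so $r^t=\theta^t$.
- **AirFedAvg-S** sends the gradient. It is equivalent to AirFedAvg-M with $E=1$.
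- **AirFedModel** sends the local model. As in [1, Sec. V-B], its aggregation error has constant power, so $\sigma_t^2={\sf MSE}>0$ replaces the last formula in (2).
- **AirFedAvg-R** sends a residual. The server chooses $r^t$ freely and broadcasts it.

**Definition 1 (Minimax Round Complexity).** A *server* chooses all broadcasts, and an output $\theta^{T+1}$, as arbitrary randomized functions of its past observations. For each signal, consider the least $T$ such that, in every dimension, some server achieves $\mathbb E\|\nabla F(\theta^{T+1})\|^2\le\epsilon^2$ on all instances satisfying Assumptions 1 and 2. We denote these numbers by $T_{\rm M}$, $T_{\rm S}$, $T_{\rm Model}$ and $T_{\rm R}$.

We write
$$K=L\Delta/\epsilon^2,\qquad V=L^2\,{\sf MSE}/\epsilon^2,\tag{3}$$
and assume throughout that $K$ exceeds a sufficiently large absolute constant.

## IV. Convergence Analysis for AirFedAvg-M

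### A. Main Results and Analysis

**Theorem 1 (Lower Bound for AirFedAvg-M).** For all $E\ge1$, $\gamma>0$ and $\zeta\ge0$,
$$T_{\rm M}\ge c\left(\frac KE+\frac{K}{\gamma\log^4K}\Big(1+\frac{\zeta^2}{\epsilon^2}\Big)\right).\tag{4}$$

*Proof.* See Appendices A–D. ∎

**Theorem 2 (Upper Bounds for AirFedAvg-M).** For every $\zeta$, one local update gives $T_{\rm M}\le CK\big(1+(1+\zeta^2/\epsilon^2)/\gamma\big)$. If $\zeta=0$, then also
$$T_{\rm M}\le C\big(K/E+K/\gamma+\min\{E,\gamma\}\big).$$

*Proof.* See Appendix E. ∎

Comparing the two theorems gives the main result.

**Corollary 1 (Minimax Rounds of AirFedAvg-M).** Suppose that $\zeta=0$ and $K\ge\min\{E,\gamma\}^2$, or that $\zeta^2\ge\gamma\epsilon^2$. Then
$$T_{\rm M}=\tilde\Theta\left(\frac KE+\frac K\gamma\Big(1+\frac{\zeta^2}{\epsilon^2}\Big)\right).$$
For fixed $L,\Delta,\gamma,\zeta$, this covers all sufficiently small $\epsilon$, uniformly in $E$.

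**Remark 1.** The cap has a geometric cause. In units where $L=\epsilon=1$, local training can lower the loss by $D$ while travelling a distance of order $D$. The aggregation error then has length $D/\sqrt\gamma$. A smooth well of depth $D$ may have radius only $\sqrt D$, so the server lands in it only if $D\lesssim\gamma$.

The proof must also rule out every way around this, such as repeating a round or starting near a predicted endpoint. It builds an objective with wells at all scales, on which progress forces a proportional displacement from every starting point.

**Remark 2.** The channel terms in [1, Corollaries 1 and 3] decrease with $E$. Their derivation takes the squared norm of a sum of $E$ gradients to be of order $E$. This is appropriate for uncorrelated zero-mean gradients, but the general order is $E^2$. Theorem 1 shows that, under Assumptions 1 and 2, no server recovers such a gain.

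### B. Case Study

Fading lowers the cap. Suppose that the data are identical and that all devices invert independent Rayleigh channels $h_n^t\sim\mathcal{CN}(0,1)$. Then (2) holds with $\gamma$ replaced by $\gamma_t=N^2{\sf SNR}\min_n|h_n^t|^2$.

**Corollary 2 (Rayleigh Fading).** In this setting AirFedAvg-M needs at least $cK/(N\,{\sf SNR}\log^4K)$ rounds for every $E$, even if the server knows all channels in advance.

*Proof.* See Appendix D. ∎

**Remark 3.** Strongly convex objectives with identical data have no such cap. Let $F$ be $\mu$-strongly convex with minimizer $\theta^*$. Set $\theta^{t+1}=(1-a)\theta^t+a\hat\theta^t$ with $a=\gamma/(1+\gamma)$. Since $a(1-a)=a^2/\gamma$, conditionally on $\theta^t$ we have
$$\mathbb E\|\theta^{t+1}-\theta^*\|^2=(1-a)\|\theta^t-\theta^*\|^2+a\|\bar\theta^t-\theta^*\|^2.$$
With learning rate $1/L$, local training contracts the distance to $\theta^*$ by $(1-\mu/L)^E$. The error therefore halves every $O\big((1+1/\gamma)(1+L/(\mu E))\big)$ rounds.

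## V. Variants of AirFedAvg

### A. AirFedAvg with Local Gradients

Setting $E=1$ in Theorems 1 and 2 gives the following.

**Corollary 3 (Minimax Rounds of AirFedAvg-S).** For all $\zeta$ and $\gamma$, we have $T_{\rm S}=\tilde\Theta\big(K+K(1+\zeta^2/\epsilon^2)/\gamma\big)$.

### B. AirFedAvg with Local Models

**Theorem 3 (Minimax Rounds of AirFedModel).** For every $\zeta$, we have $T_{\rm Model}\le CK(1+V)$. If $\zeta=0$ and $E\le K$, then
$$c\left(\frac KE+V+\frac{KV}{E^2\log^3K}\right)\le T_{\rm Model}\le C\left(\frac KE+V+\frac{KV}{E^2}\right).$$

*Proof.* See Appendices D and E. ∎

**Remark 4.** This provides the guarantee asked for in [1, Sec. VI-F]. The server in [1] adopts each noisy model as it arrives. It suffices to average repeated uploads from the same starting point.

### C. AirFedAvg with Residuals

In AirFedAvg-M, one vector serves both as the starting point of training and as the reference for transmission. AirFedAvg-R separates these roles. The server holds the starting point fixed for a few rounds while it moves the reference toward the local model.

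**Theorem 4 (Minimax Rounds of AirFedAvg-R).** If $\zeta=0$ and $E\le K$, then
$$c\,\frac KE\left(1+\frac1{\gamma\log^3K}\right)\le T_{\rm R}\le C\,\frac KE\left(1+\frac{\log(2E)}{\log(1+\gamma)}\right).$$

*Proof.* See Appendices D and E. ∎

**Remark 5.** At constant $\gamma$ and $E=\lfloor K\rfloor$, residuals need $O(\log K)$ rounds, while differences need $\Omega(K/\log^4K)$. The two signals are equivalent without noise, yet they are exponentially separated over the same uplink.

### D. Comparison under Heterogeneous Data

**Theorem 5 (Heterogeneous Data).** There is an absolute constant $C_1\ge1$ such that the following holds for $\zeta\ge C_1\epsilon$ and every $E$. Each of $T_{\rm S},T_{\rm M},T_{\rm R}$ is $\tilde\Theta\big(K+K\zeta^2/(\gamma\epsilon^2)\big)$, and $T_{\rm Model}=\tilde\Theta(K+KV)$.

*Proof.* The upper bounds are in Theorems 2 and 3. See Appendix D for the lower bounds. ∎

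## VI. Discussions

The lower bounds allow any server, but they assume the local optimizer (1) and the uncoded signals of Section III. They do not apply to devices that use control variates or channel codes. The hard instance for $T$ rounds has dimension $O((K+T)\log K)$.

Some gaps remain. We do not know whether any of the logarithmic factors is necessary. For AirFedAvg-M, our bounds need not match when $0<\zeta<C_1\epsilon$, or when $\zeta=0$ and both $E$ and $\gamma$ exceed $\sqrt K$. With stochastic gradients, local updates also average sampling noise, and we do not determine the resulting extra terms.

## VII. Concluding Remarks

For smooth non-convex objectives, the results give three worst-case design rules, each up to logarithmic factors.

- With model differences, more than about $N^2{\sf SNR}$ exact local updates per round bring no benefit.
- Local models can be transmitted at any SNR if the server averages repeated uploads.
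- With identical data, separating the reference from the starting point restores the full benefit of local training.

## Appendix A: The Hard Objective

The objective has a hidden unit vector, called a *key*, at each node of a binary tree. Gradient descent discovers the keys in post-order. Each leaf that it completes pushes a scalar coordinate forward by about one unit.

### A. Scores

Fix a $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Put $\rho(u)=2-\int_u^2\phi(s-1)\,ds$. Then $\rho\ge1$ and $0\le\rho'\le1$. Also $\rho$ is constant on $[0,1]$, $\rho(u)>u$ for $u<2$, and $\rho(u)=u$ for $u\ge2$.

For a unit vector $v\in\mathbb R^m$ and $y\in\mathbb R^m$, write $q=\langle v,y\rangle$ and $u=\|y\|$. Define
$$\bar s_v(y)=q/\rho(u),\qquad s_v(y)=\bar s_v(y)-\phi(-q/8).$$
Then $-2\le s_v\le\bar s_v\le1$, with $s_v=\bar s_v$ when $q\ge0$. The gradients and Hessians of both functions are bounded in norm by an absolute constant $C_0\ge1$. Moreover,
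$$\nabla s_v=\Big(\frac1\rho+\frac{\phi'(-q/8)}8\Big)v-\frac{q\rho'}{u\rho^2}\,y.\tag{5}$$

**Lemma 1.** (i) If $u\ge2$, then $\langle\nabla s_v,y\rangle\le0$, with equality when $q\ge0$. (ii) If $u\le7$ and $s_v\le3/4$, then $\|\nabla s_v\|\ge c$.

*Proof.* For $u\ge2$, (5) gives $\langle\nabla s_v,y\rangle=q\phi'(-q/8)/8$, which proves (i). Next,
$$\langle\nabla s_v,v\rangle=\frac1\rho\Big(1-\frac{q^2\rho'}{u\rho}\Big)+\frac{\phi'(-q/8)}8.$$
Both terms are nonnegative, and the first vanishes only if $|q|=u\ge2$. The case $q=u\ge2$ has $s_v=1$ and is excluded. If $q=-u\in[-7,-2]$, the second term is positive. Compactness in $(q,u)$ gives (ii). ∎

### B. Construction

Take a complete binary tree of height $H\ge2$. A node $a$ has height $\ell(a)$ and, if internal, children $a0$ and $a1$. Leaves have height $0$ and are numbered $k_a=1,\dots,2^H$ from left to right.

There are $2H+1$ *registers*, each a copy of $\mathbb R^m$. One belongs to the root. For each $\ell<H$, one is shared by the left children of height $\ell$ and one by the right children. A register of height $\ell$ has scale $R=2^{\ell/2}$. We write a point as
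$$\theta=\big(x,\,w,\,(R_jy_j)_j\big),\qquad x,w\in\mathbb R,\qquad d=(2H+1)m+2.$$

Each node has a key $v_a$ in its register, and the keys of one register are orthonormal. With $y$ the normalized content of that register, set $s_a=s_{v_a}(y)$ and $\bar s_a=\bar s_{v_a}(y)$. We call $s_a$ the *score* of $a$. Put
$$\lambda_a=\phi(4s_a-1),\qquad \chi_a=\phi(4s_a-2),\qquad g_a=2^{3\ell(a)/4}(2+s_a).$$

Let $p(x)=\frac12(1+\cos\frac{\pi x}2)$ and $A=96C_0^2$. Let $D_0=A+9$ and $D_\ell=2D_{\ell-1}+3\cdot2^{3\ell/4}$, so that $D_\ell\le C2^\ell$. Given leaf weights $\kappa_a\in[0,3]$, define for a leaf
$$G_a=\kappa_ag_a+A\big[\lambda_a+(1-\lambda_a)\,p(x-k_a)\big],\tag{6}$$
and for a node of height $\ell\ge1$
$$G_a=\lambda_a(2D_{\ell-1}+g_a)+(1-\lambda_a)\big(G_{a0}+\chi_{a0}G_{a1}+\chi_{a0}\chi_{a1}g_a\big).\tag{7}$$
By induction, $0\le G_a\le D_{\ell(a)}$. With $G=G_{\rm root}$, the objective is
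$$f_\kappa=-G+\sum_j\tfrac12R_j^2\,(\|y_j\|-3)_+^2.\tag{8}$$
It is affine in $\kappa$ and does not depend on $w$. We write $f$ for the case $\kappa\equiv1$.

At a given point, we use the following terms.

- A node is *closed* if $s_a\ge1/2$, and *open* otherwise.
- The root is *visible*. If $a$ is visible and open, then $a0$ is visible, and $a1$ is visible exactly when $a0$ is closed. No other node is visible.
- The open visible nodes form a path from the root. Its last node is *current*.
- A node is *passed* if it lies in the subtree of a closed visible node.

Each register has at most one visible node. The passed nodes are exactly those that precede the current node in post-order. If the root is closed, all nodes are passed.

### C. Derivatives

Regard $G$ as a function of $x$ and the scores, and write $\partial_a=\partial/\partial s_a$. Define $W_{\rm root}=1$, $W_{a0}=W_a(1-\lambda_a)$ and $W_{a1}=W_{a0}\chi_{a0}$. Differentiating (7) gives $\partial_aG=W_aZ_a$, where
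$$Z_a=\partial_aG_a+\begin{cases}(\partial_a\chi_a)(G_{b1}+\chi_{b1}g_b),&a=b0,\\ (\partial_a\chi_a)\,g_b,&a=b1,\\0,&a\text{ is the root}.\end{cases}\tag{9}$$
If $a$ is not visible, some factor of $W_a$ vanishes together with all its derivatives.

In (6) and (7), the quantity multiplying $\lambda_a$ is at least the one multiplying $1-\lambda_a$. Hence
$$Z_a^0\le Z_a\le C2^{\ell(a)},\qquad Z_a=Z_a^0\ \text{ if }s_a\le1/4.\tag{10}$$
Here $Z_a^0=\kappa_a$ for a leaf, and $Z_a^0=2^{3\ell(a)/4}[\lambda_a+(1-\lambda_a)\chi_{a0}\chi_{a1}]$ otherwise.

If the current node $a$ is a leaf, then
$$\partial_xG=A\,W_a(1-\lambda_a)\,p'(x-k_a).\tag{11}$$
Otherwise $\partial_xG=0$. The gradient of $f_\kappa$ in a register with visible node $a$ is
$$R\big[(1-3/u)_+\,y-\omega\nabla s_{v_a}(y)\big],\qquad \omega=R^{-2}\partial_aG\in[0,C].\tag{12}$$
If the register has no visible node, (12) holds with $\omega=0$.

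**Lemma 2.** There are absolute constants $L_0,c_0>0$ such that:

1. $f_\kappa$ is $L_0$-smooth and $\|\nabla f_\kappa-\nabla f\|\le C$;
2. $f(0)-\inf f\le C2^H$;
3. $\|\nabla f\|\ge c_0$ wherever the root is open.

*Proof.* (1) Let $\ell(a)\le\ell(b)$. At most one factor of $W_a$ depends on $s_b$. The factor $Z_a$ depends on $s_b$ only if $b$ is $a$, its sibling or its parent, and then $|\partial_bZ_a|\le C2^{\ell(a)}$. Thus $|\partial_a\partial_bG|\le C2^{\ell(a)}$, and this derivative vanishes unless both nodes are visible. By (11), $x$ obeys the same bounds as a variable of height $0$.

By the chain rule, the Hessian block of $G$ between registers of heights $\ell$ and $\ell'$ has norm at most $C2^{-|\ell-\ell'|/2}$. These norms have bounded row sums, so the Hessian is bounded. The sum in (8) is $1$-smooth.

Next, $f_\kappa-f=\sum_{\text{leaves}}(1-\kappa_a)W_ag_a$. At most two leaves contribute to its gradient. Each contributes $O(2^{-\ell/2})$ in a register of height $\ell$.

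(2) This follows from $0\le G\le D_H$.

(3) Walk down from the root. Stop at a node $a$ of height $\ell$ if it is a leaf, if $\lambda_a\ge2^{-\ell/4}$, or if both children have score at least $3/4$. Otherwise move to the first child with score below $3/4$.

At the final node we have $s_a<3/4$, $Z_a^0\ge2^{\ell/2}$, and $W_a\ge\prod_{j\ge1}(1-2^{-j/4})>0$. Hence $R\omega\ge c$. By Lemma 1(i), the norm of (12) is at least $R\max\{(u-3)_+,\,\omega\|\nabla s_{v_a}\|\}$. This is at least $4$ if $u>7$, and at least $c$ otherwise by Lemma 1(ii). ∎

## Appendix B: Local Training on the Hard Objective

A *run* is a gradient descent trajectory $\theta^{(0)},\dots,\theta^{(E)}$ on $f_\kappa$, from any starting point, with steps $\eta_i\in[0,1/L_0]$. Let $\tau=\sum_i\eta_i$. We take $L_0$ large enough for all the small-step conditions below.

By (5) and (12), a step of size $\eta$ changes a register with visible node $a$ to $y^+=\alpha y+\alpha'v_a$, where
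$$\alpha=1-\eta(1-3/u)_+-\eta\omega\frac{q\rho'}{u\rho^2},\qquad \alpha'=\eta\omega\Big(\frac1\rho+\frac{\phi'(-q/8)}8\Big).\tag{13}$$
Since $|q\rho'|/(u\rho^2)\le\rho^{-2}$, there is an absolute constant $U$ such that
$$\tfrac12\le\alpha\le1+C\eta,\qquad 0\le\alpha'\le C\eta,\qquad \alpha\le1-\eta/4\ \text{ if }u\ge U.\tag{14}$$
Iterating (13) defines coefficients $\Lambda^{(i)}>0$ and $B_a^{(i)}\ge0$ with
$$Ry^{(i)}=\Lambda^{(i)}Ry^{(0)}+\sum_aB_a^{(i)}v_a,\tag{15}$$
where the sum is over the nodes of the register.

A node is *pulled* in a step if $\eta\,\partial_aG>0$. Thus $B_a^{(i)}>0$ exactly when $a$ was pulled before time $i$. A node is *primed* if $\bar s_a>1/8$ at some time $i$ with $B_a^{(i)}=0$. In particular, an unprimed node must be pulled before it can be closed.

**Lemma 3 (Order of Discovery).** In every run:

1. at most $64(2H+1)$ nodes are primed;
2. a passed node stays passed;
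3. an unprimed node is current when it is first pulled, and if it is a leaf then $\kappa_a>0$;
4. if $a$ is first passed at time $i$, and $b$ is the closed visible node whose subtree then contains $a$, then $b=a$ or $b$ is primed.

*Proof.* (1) Fix a register and put $\pi_a=\langle v_a,y^{(0)}\rangle_+$. By (15) and orthonormality, $\|y^{(i)}\|\ge\Lambda^{(i)}(\sum_b\pi_b^2)^{1/2}$. A primed node therefore has $\pi_a>\frac18(\sum_b\pi_b^2)^{1/2}$. Fewer than $64$ nodes of the register can satisfy this.

(2) We show that a closed visible node is still closed after one step. If $u\le3$, the step is a short gradient ascent step on its score. If $u>3$, Lemma 1(i) gives $\|y^+\|\ge3$. Before and after the step, the score is then the cosine of the angle to $v_a$, and (13) does not increase this angle.

So the new current node is not among the previously passed nodes. These form an initial segment of the post-order, and hence they remain passed.

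(3) At the first pull $s_a\le1/8$, so (10) gives $W_aZ_a^0>0$. The node is thus visible and open. It is either a leaf with $\kappa_a>0$ or has two closed children. In both cases it is current.

(4) Suppose that $b\ne a$ is unprimed. Being closed, it was pulled before time $i$. At its first pull it was current, so $a$ was already passed. This is a contradiction. ∎

Call a leaf *regular* if it is unprimed, and it is closed and visible at the first time it is passed. Let $Q$ be the number of regular leaves in the run.

**Lemma 4 (Progress Forces Displacement).**
$$Q\le\min\big\{E,\ C\tau,\ \|\theta^{(E)}-\theta^{(0)}\|+CH\big\}.$$

*Proof.* **Time spent at a regular leaf.** While a leaf $a$ is current, put $\tilde\eta=\eta W_a(1-\lambda_a)$. A regular leaf is current from its first pull until it is passed. During this period $\bar s_a$ rises from at most $1/8$ to at least $1/2$.

The radial term in (12) does not change $\bar s_a$. While $\bar s_a\le1/4$, (10) gives $\eta\omega\le3\tilde\eta$, so a step raises $\bar s_a$ by at most $3C_0^2\tilde\eta$. Over this period, therefore,
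$$\sum\tilde\eta\ge\frac1{24C_0^2}=\frac4A.$$
Different leaves use different steps, which gives $Q\le E$ and $Q\le C\tau$.

**Motion of $x$ at one leaf.** While leaf number $k$ is current, (11) gives $x^+=x+A\tilde\eta\,p'(x-k)$. For small steps this map is nondecreasing, and it fixes every point of $k+2\mathbb Z$. Thus $x$ moves by at most $2$ during any one leaf.

Now let the leaf be regular, and let $k'\equiv k\pmod4$. We claim that if $x\ge k'-\frac32$ when the leaf becomes current, then $x\ge k'-\frac12$ when it is passed. By monotonicity it suffices to start at $k'-\frac32$. The gap $z=k'-x$ stays in $[0,\frac32]$, where $p'(-z)=\frac\pi4\sin\frac{\pi z}2\ge z/3$. The final gap is at most $\frac32e^{-4/3}<\frac12$, which proves the claim.

Consider $j$ consecutive regular leaves. For the first, choose $k'\in(x-4,x]$, and then apply the claim $j$ times. It follows that $x$ increases by at least $j-6$.

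**The remaining leaves.** Let $P$ be the number of primed nodes. By Lemma 3(4), each passed leaf that is not regular is first passed when some primed node $b$ first becomes closed and visible. For a given $b$, these leaves form an interval. By Lemma 3(2), at most one of them was ever current.

The passed leaves thus form at most $P$ such intervals and at most $P+1$ stretches of regular leaves. One further leaf may be current at the end. The total increase of $x$ is therefore at least $Q-8(P+1)$. Lemma 3(1) completes the proof. ∎

## Appendix C: What the Server Can Learn

Draw the keys of each register as a uniformly random orthonormal family, independently across registers. Let device $n$ hold $f_{\kappa^n}+\zeta_nw$ for fixed $\kappa^n$ and $\zeta_n$. The linear term affects only the coordinate $w$. Let $B_a^t$ be the average over the devices of the final coefficient $B_a^{(E)}$ in round $t$.

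Let $\mathcal U_a^t$ be the span of the other keys of $a$'s register and of the components of $\theta^1,r^1,\dots,\theta^t,r^t$ in that register. The output counts as $\theta^{T+1}$. We say that $a$ is *cracked* at round $t$ if the projection of $v_a$ on $\mathcal U_a^t$ has length greater than $1/8$. By (15), a node that is primed in a run of round $t$ is cracked at round $t$. We use the conventions $0/0=0$ and $B/0=\infty$ for $B>0$.

**Lemma 5 (Cost of Cracking a Key).** There is an absolute constant $c_1>0$ with the following property. If $m\ge C(2^H+T)$, then with probability at least $9/10$, every node $a$ cracked at a round $t\le T+1$ satisfies
$$\sum_{t'<t}(B_a^{t'})^2/\sigma_{t'}^2\ge c_1m/d.$$

*Proof.* Fix $a$, and condition on the server's random seed and on all other keys. Then $v=v_a$ is uniform on the unit sphere of a subspace of dimension at least $m/2$.

By (11) and (13), the scalar quantities of a run depend on the keys only through their inner products with the starting point. Hence
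$$\hat\theta^t=o^t+B_a^tv+\sigma_t\xi^t,$$
where, given the broadcast, $o^t$, $B_a^t$ and $\sigma_t$ depend on $v$ only through $\langle v,\theta^t\rangle$ and $\langle v,r^t\rangle$.

Let $\mathbb P_0$ be the law of the experiment in which the term $B_a^tv$ is deleted. Under $\mathbb P_0$, the server learns about $v$ only through adaptively chosen linear measurements. Given earlier measurements, the unmeasured part of $v$ is rotationally invariant in the unmeasured subspace. The length of the projection of $v$ on $\mathcal U_a^{T+1}$ is therefore stochastically dominated by that of its projection on a fixed subspace of dimension $2T+1$. The latter has mean at most $1/16$. Concentration on the sphere gives
$$\mathbb P_0(a\text{ is ever cracked})\le e^{-2c_1m}$$
for an absolute constant $c_1>0$.

Now stop both experiments just before the first observation that would bring $\sum_td(B_a^t)^2/\sigma_t^2$ to $c_1m$ or more. Given $v$ and the past, the likelihood ratio of one observation has second moment $\exp(d(B_a^t)^2/\sigma_t^2)$ under $\mathbb P_0$. So the likelihood ratio of $v$ and the stopped transcript has second moment at most $e^{c_1m}$.

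A violation of the lemma at $a$ is determined by $v$ and the stopped transcript, and it implies that $a$ is cracked. By Cauchy–Schwarz, it has probability at most $e^{-c_1m/2}$. A union bound over the nodes finishes the proof. ∎

Let $\delta=1/(H+1)$. The *closure* of a set of nodes is the smallest superset that contains:

- all descendants of each of its nodes;
- the parent of each of its leaves;
- every node that has more than a fraction $1-\delta$ of its leaves in the set.

A node is *secret* in round $t$ if it lies outside the closure of the nodes cracked at round $t$. Secret nodes are unprimed, and their ancestors are secret. The sibling of a secret leaf is secret. A secret node of height $\ell$ has at least $\delta2^\ell$ secret leaves. By Lemma 3(4), every secret leaf that is passed is regular. Define
$$I_t=\sigma_t^{-2}\sum_{a\text{ secret in round }t}2^{\ell(a)}(B_a^t)^2.$$

**Lemma 6 (Total Requirement).** Suppose that the event of Lemma 5 holds and that the root is cracked at round $T+1$. Then:

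1. $TE\ge2^H$;
2. there is a set $\Sigma$ of nodes, each pulled in a round in which it was secret, with $\sum_{a\in\Sigma}2^{\ell(a)}\ge2^H/(2e)$;
3. $\sum_{t\le T}I_t\ge c2^H/H$.

*Proof.* (1) Number the nodes in post-order. Suppose that, at some time in a run, every primed or previously pulled node has number at most $k$. Then so does every closed node, and the current node has number at most $k+1$. By Lemma 3(3), one step raises $k$ by at most one.

By Lemma 5, every cracked node was pulled in an earlier round. So the largest number ever pulled grows by at most $E$ per round. It must reach the number of the root, which exceeds $2^H$.

(2) and (3). Let $\Sigma$ consist of the nodes that are cracked at some round and were secret in all earlier rounds. By induction on the round, the closure of $\Sigma$ contains every cracked node. It therefore contains all $2^H$ leaves.

We compute this closure in stages. The first two rules produce at most $2\sum_{a\in\Sigma}2^{\ell(a)}$ leaves. Then apply the third rule at heights $1,\dots,H$ in turn, adding whole subtrees. A later stage either absorbs a lower node or leaves its subtree unchanged, so the result satisfies all three rules. Each stage multiplies the number of leaves by at most $(1-\delta)^{-1}$, and $(1-\delta)^{-H}\le e$. This gives the bound in (2).

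By Lemma 5, each $a\in\Sigma$ has $\sum_t(B_a^t)^2/\sigma_t^2\ge c_1m/d\ge c/H$ over the rounds in which it was secret. In particular it was pulled in such a round. Multiplying by $2^{\ell(a)}$ and summing over $\Sigma$ gives (3). ∎

**Lemma 7 (Yield of One Run).** Consider a run in round $t$. Put $z=\theta^{(E)}-r^t$ and $B_a=B_a^{(E)}$. Every secret node satisfies
$$B_a\le C2^{\ell(a)/2}\min\{1,\tau\},\qquad B_a\le2\|z\|.\tag{16}$$
Moreover,
$$\sum_{a\text{ secret}}2^{\ell(a)}B_a^2\le CH^2\min\Big\{(Q+1)^2\min\{1,\tau\}^2,\ (Q+1)\|z\|^2\Big\}.\tag{17}$$

*Proof.* The key of a secret node is at distance at least $1/2$ from $\mathcal U_a^t$. By (15), this gives $B_a\le2\|z\|$, and also $B_a^{(i)}\le2R\|y^{(i)}\|$ at all times.

If $\|y^{(i)}\|\le U$, then (14) gives $B_a^{(i+1)}\le CR$. Otherwise it gives $B_a^{(i+1)}\le(1-\eta_i/4)B_a^{(i)}+CR\eta_i$. By induction, $B_a^{(i)}\le CR$ throughout. By (14), each step then adds at most $CR\eta_i$. This proves (16).

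If a secret internal node is pulled, it was current, so all its secret leaves are regular. A pulled secret leaf is either regular or current at the end. Hence at most $(Q+1)/(\delta2^\ell)$ secret nodes of height $\ell$ are pulled, and none if $2^\ell>(Q+1)/\delta$. Summing each bound of (16) over the heights gives (17). ∎

## Appendix D: Proofs of the Lower Bounds

### A. Rescaling

Replace each loss $\tilde f$ of Appendix C by $(L\varsigma^2/L_0)\tilde f(\theta/\varsigma)$, where $\varsigma=2L_0\epsilon/(c_0L)$. The new losses are $L$-smooth, and gradients are multiplied by $2\epsilon/c_0$. Learning rates in $[0,1/L]$ correspond to steps in $[0,1/L_0]$.

In the tree instances below, the losses average to $f$. By Lemma 2(2), we can choose $H$ with $cK\le2^H\le CK$ so that Assumption 1 holds. We continue to work in the units of Appendix C. There the allowed heterogeneity is $\zeta'=c_0\zeta/(2\epsilon)$, and the noise power of AirFedModel is a constant multiple of $V$.

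Suppose that a server meets Definition 1 in $T$ rounds, and take $m$ as in Lemma 5. By Markov's inequality and Lemma 2(3), the root is closed at the output with probability at least $3/4$. The root is then cracked. So the hypotheses of Lemma 6 hold with positive probability, and it remains to bound $I_t$ deterministically.

### B. Theorem 1 and Corollary 2

Give the devices $f+\zeta_nw$, with $\zeta_1=\zeta'$, $\zeta_2=-\zeta'$ and all other $\zeta_n=0$. The average local model is the endpoint of a run on $f$. With $z=\bar\theta^t-r^t$, (2) gives
$$\gamma\sigma_t^2\ge\max\{\|z\|^2,\ \zeta'^2\tau^2\}.\tag{18}$$

Lemma 4 gives $(Q+1)\min\{1,\tau\}\le C\tau$. By (17) and (18), for $\zeta'>0$ and any reference $r^t$,
$$I_t\le CH^2\gamma/\zeta'^2.\tag{19}$$

For model differences $r^t=\theta^t$, so Lemma 4 also gives $Q\le\|z\|+CH$. If $\|z\|\ge H$, the first bound in (17) is at most $CH^2\|z\|^2$. If $\|z\|<H$, the second is at most $CH^3\|z\|^2$. Hence
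$$I_t\le CH^3\gamma.\tag{20}$$
Lemma 6(1) and 6(3), together with (19) and (20), prove Theorem 1.

For Corollary 2, take $\zeta'=0$ and condition on the channels. Then (20) holds with $\gamma_t$ in place of $\gamma$. If $\sum_t\gamma_t<cK/\log^4K$, the root is therefore cracked with probability at most $1/10$.

Since $\mathbb E\gamma_t=N\,{\sf SNR}$, we have $\sum_t\gamma_t\le2TN\,{\sf SNR}$ with probability at least $1/2$. If $T$ is below the stated bound, the root is thus cracked with probability at most $1/2+1/10<3/4$. This is a contradiction. ∎

### C. Theorems 3 and 4

Give every device $f$. The terms $K/E$ follow from Lemma 6(1).

Since $Q\le E$, the first bound in (17) gives $I_t\le CH^2E^2/V$ for AirFedModel. The second gives $I_t\le CH^2E\gamma$ for AirFedAvg-R. Lemma 6(3) then yields the terms $KV/(E^2\log^3K)$ and $K/(E\gamma\log^3K)$.

For the term $V$, return to the original units. Give every device $\frac L2\|\theta-8\epsilon v/L\|^2$, where $v$ is a uniformly random unit vector in $\mathbb R^m$. The local model is $\Lambda\theta^t+Bv$, where $0\le B\le8\epsilon/L$ and neither coefficient depends on $v$. An output with gradient norm below $2\epsilon$ cracks $v$. The proof of Lemma 5, with one key and $d=m$, gives $64T/V\ge c_1$. ∎

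### D. Theorem 5

The term $K\zeta^2/(\gamma\epsilon^2)$ follows, up to logarithms, from (19) and Lemma 6(3).

For the other terms, split the devices into groups of sizes $N_0=\lceil N/2\rceil$ and $N_1=\lfloor N/2\rfloor$. The first group has $\kappa_a=N/N_0$ on left leaves and $\kappa_a=0$ on right leaves. The second has $\kappa_a=0$ on left leaves and $\kappa_a=N/N_1$ on right leaves. The losses average to $f$. By Lemma 2(1), Assumption 2 holds when $\zeta\ge C_1\epsilon$.

In any round that has secret nodes, consider the first pair of secret sibling leaves. Each device has $\kappa_a=0$ on one of the two. By Lemma 3(3), its run never pulls that leaf. The leaf is then not regular, so it is never passed. All other secret nodes follow the pair in post-order, so none of them is pulled.

The set $\Sigma$ of Lemma 6(2) thus consists of at most $2T$ leaves. This gives $T\ge cK$ for every signal. For AirFedModel, (16) also gives $I_t\le C/V$, so $T\ge cKV/\log K$. ∎

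## Appendix E: Proofs of the Upper Bounds

### A. One Local Update

With one update, AirFedAvg-M delivers an unbiased estimate of $\nabla F$ with variance at most $2(\|\nabla F\|^2+\zeta^2)/\gamma$. Averaging $\lceil8(1+\zeta^2/\epsilon^2)/\gamma\rceil$ rounds reduces the variance to at most $(\|\nabla F\|^2+\epsilon^2)/4$.

A server step of size $1/L$ then lowers $F$ in expectation by at least $(3\|\nabla F\|^2-\epsilon^2)/(8L)$. After $\lceil4K\rceil$ steps, a uniformly random iterate [7] satisfies $\mathbb E\|\nabla F\|^2\le\epsilon^2$. This proves the first part of Theorem 2.

### B. Multiple Local Updates

Let $\zeta=0$ and $M\le E$. In block $j$, the devices take $M$ steps of size $1/L$ from a point $\theta_j$, with $\theta_1=0$. Denote the iterates by $\theta_{j,i}$, and put $S_j=\sum_{i<M}\|\nabla F(\theta_{j,i})\|^2$. Smoothness and Cauchy–Schwarz give
$$F(\theta_{j,M})\le F(\theta_j)-\frac{S_j}{2L},\qquad \|\theta_{j,i}-\theta_j\|^2\le\frac{MS_j}{L^2}.\tag{21}$$

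The server takes $\theta_{j+1}$ to be an estimate of $\theta_{j,M}$. It runs $J=\lceil16K/M\rceil$ blocks. Suppose that the conditional mean of $F(\theta_{j+1})-F(\theta_{j,M})$ is always at most $S_j/(4L)$, or is always at most $M\epsilon^2/(16L)$. In either case, summing (21) gives
$$\frac1{JM}\sum_j\mathbb ES_j\le\frac{\epsilon^2}4.\tag{22}$$

Finally, the server draws $j\le J$ and $i<M$ uniformly, has the devices recompute $\theta_{j,i}$, and outputs an estimate of it. If this estimate has mean squared error at most $\epsilon^2/(4L^2)$, then (22) and smoothness give $\mathbb E\|\nabla F\|^2\le\epsilon^2$. By (22), a conditional mean squared error of at most $S_j/(ML^2)$ suffices. It remains to specify the estimates.

**Model differences.** If $\gamma<2$, use part A. Otherwise take $M=\min\{E,\lfloor\gamma/2\rfloor\}$ and one round per block. The estimate is unbiased. By (21), the noise raises $F$ in expectation by at most $MS_j/(2L\gamma)\le S_j/(4L)$.

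For the output, average $M$ rounds. The conditional mean squared error is at most $S_j/(\gamma L^2)\le S_j/(ML^2)$. The total is $J+M$ rounds, which completes Theorem 2.

**Local models.** Take $M=E$ and average $\lceil8V/E\rceil$ rounds per block. The noise raises $F$ in expectation by at most $E\epsilon^2/(16L)$. For the output, average $\lceil4V\rceil$ rounds. This gives the upper bound of Theorem 3 for $\zeta=0$.

With one update, the average local model is $\theta-\nabla F(\theta)/L$ for any data. The same argument therefore gives $CK(1+V)$ for every $\zeta$.

**Residuals.** Take $M=E$. Within a block, keep the starting point fixed, begin with $r=\theta_j$, and after each round set
$$r\leftarrow r+\frac\gamma{1+\gamma}(\hat\theta-r).$$
By (2), each round divides the mean squared distance from $r$ to the local model by exactly $1+\gamma$. After $\lceil\log(256E^2)/\log(1+\gamma)\rceil$ rounds, (21) shows that this quantity is at most $S_j/(256EL^2)$.

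Smoothness gives $\|\nabla F(\theta_{j,E})\|\le2\|\nabla F(\theta_{j,E-1})\|\le2\sqrt{S_j}$. The choice $\theta_{j+1}=r$ therefore raises $F$ in expectation by at most
$$\frac{S_j}{8L}+\frac{S_j}{512L}\le\frac{S_j}{4L}.$$
The same refinement provides the output. Counting $J+1$ refinements proves the upper bound of Theorem 4. ∎

## References

[1] J. Zhu, Y. Shi, Y. Zhou, C. Jiang, W. Chen, and K. B. Letaief, "Over-the-air federated learning and optimization," arXiv:2310.10089.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," arXiv:2009.12787.

[4] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198.

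[5] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263.

[6] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312.

[7] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

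[12] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

[13] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[14] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[15] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," in *Proc. SODA*, 2017.

[16] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, 2002.

[17] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.
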